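\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bn}{\bar\nabla}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Non-Gaussian Likelihood of a Genetic Threshold Network at Large
  System Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We ask what the likelihood of sparse observations of a
  self-repressing gene becomes when transcription drops abruptly at a
  large protein threshold $n$. For a threshold between the repressed
  and unrepressed steady levels, we prove a local limit theorem for
  the Master equation, valid at fixed time lags in the range of the
  stationary fluctuations. The limit is not the Gaussian of the system
  size expansion. The mRNA number fluctuates on the scale $n^{3/4}$,
  and transition probabilities are asymptotic to $n^{-5/4}$ times an
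  explicit Bessel kernel. This gives the asymptotic likelihood and
  stationary variances in closed form. For a fixed number of
  stationary observations, we show that the ratio of mean mRNA and
  protein numbers can be estimated only to order $n^{-1/4}$, and that
  the translation rate is asymptotically unidentifiable when the mRNA
  is hidden.
\end{abstract}

\maketitle

The rate constants of a reaction network usually have to be learned
from a few snapshots of its state. The likelihood of such data is built
from transition probabilities of the Master equation, which are rarely
known. For smooth rates and large molecule numbers, fluctuations are
Gaussian \cite{vanKampen,Kurtz}, and this fact underlies many fast
methods of inference \cite{RO,Komorowski,Fearnhead,Golightly}.

Ruttor and Opper \cite{RO} derived one such method from a system size
expansion of the backward equation. They tested it on a self-repressing
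gene whose transcription rate is a step function of the protein number
\cite{OS}. In view of the discontinuity, they found its success
somewhat surprising. This raises a question: what is the true
likelihood of that network in the limit of large system size?

Existing limit theorems do not give the answer. Jump processes with
discontinuous rates have macroscopic limits described by differential
inclusions \cite{Gast}. Simpson and Kuske \cite{Simpson} analyzed weak
noise at a switching line which attracts the flow transversally from
both sides. In the gene network, however, the protein velocity is
continuous, and the flow winds around a single point of the switching
line. A model in which the protein binds to the gene has Gaussian
protein fluctuations \cite{Dessalles}. Closest in spirit are the
averaging theorems for smooth randomly perturbed oscillators
\cite{FW,FWeber} and for weakly damped oscillations of population
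processes \cite{Baxendale}. These give convergence in law, whereas a
likelihood requires the probability of a single lattice state.

In this Letter, we find that probability asymptotically and work out
what it implies for inference. We know of no earlier derivation of
either the scaling or the limit law for this network.

We start from the model of Ref.~\cite{RO}. The state $\x=(x_1,x_2)$
counts mRNA and protein molecules, and the reactions are
\begin{equation}
  \begin{array}{llll}
    \emptyset\to X_1: & h_1=n\alpha_-\ \ (x_2<n),\quad
                        h_1=n\alpha_+\ \ (x_2\ge n),\qquad &
    X_1\to\emptyset: & h_2=\beta x_1,\\
    \emptyset\to X_2: & h_3=\gamma x_1, &
    X_2\to\emptyset: & h_4=\delta x_2.
  \end{array}
\end{equation}
The integer threshold $n$ serves as the system size. Throughout, we
assume $\beta,\gamma,\delta>0$, $\alpha_+\ge0$, and
\begin{equation}
  a_+\equiv\beta\delta-\gamma\alpha_+>0,\qquad
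  a_-\equiv\gamma\alpha_--\beta\delta>0 .
  \label{eq:cond}
\end{equation}
This says that $n$ lies between the steady protein levels of the
repressed and the unrepressed gene. It holds for the parameters of
Ref.~\cite{RO}, where $\alpha_+=0.01\,\alpha_-$. We abbreviate
\[
  a=a_++a_-,\qquad \kappa=\beta+\delta,\qquad \mu=2\kappa/3,\qquad
  K=\delta a_+a_-,\qquad \epsilon=n^{-1/4}.
\]

The two species have to be scaled differently. We set
\begin{equation}
  u=\frac{x_2-n}{n^{1/2}},\qquad
  v=\frac{\gamma x_1-\delta n}{n^{3/4}},\qquad
  H=\frac{v^2}{2}+u\,\phi(u),
\end{equation}
where $\phi=a_+$ for $u\ge0$ and $\phi=-a_-$ for $u<0$. We call $H$ the
energy. The lattice has spacings $d_u=\epsilon^2$ and
$d_v=\gamma\epsilon^3$, and cell area $\Delta=\gamma n^{-5/4}$. Write
$\nabla$ and $\bn$ for forward and backward difference quotients, and
$\nabla^2=\nabla\bn$. The generator of the process is then exactly
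\begin{equation}
  L=\epsilon^{-1}(v\nabla_u-\phi\nabla_v)+\delta\nabla_u^2
    +\beta\gamma\delta\epsilon^2\nabla_v^2
    -\delta u\bn_u-\beta v\bn_v .
  \label{eq:L}
\end{equation}

The first term describes fast oscillations in a V-shaped potential.
Each orbit $H=E$ consists of two parabolic arcs. On the half-plane
$\pm u>0$ we have $du\,dv=dE\,dv/a_\pm$ with $|v|<\sqrt{2E}$. The area
between neighboring orbits is therefore $T(E)\,dE$, where
$T(E)=2\sqrt{2E}\,(a_+^{-1}+a_-^{-1})$. Under the area measure
conditioned on $H=E$, the variable $v$ is uniform, and the sign of $u$
is independent of $v$ and equal to $\pm$ with probability $a_\mp/a$.
The corresponding orbit averages are
\begin{equation}
  \overline{\phi^2}=a_+a_-,\qquad
  \overline{v^2}=\overline{u\phi}=2E/3 .
  \label{eq:orbit}
\end{equation}

Averaging will lead to the generator
\begin{equation}
  A=K\Big(\partial_E^2+\frac1{2E}\partial_E\Big)-\mu E\,\partial_E
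\end{equation}
of a radial Ornstein-Uhlenbeck process of dimension $3/2$, reflected at
zero. Its transition density with respect to $T(E')\,dE'$ is
\cite{Borodin}
\begin{equation}
  k_t(E,E')=\frac{(mE')^{1/4}}{T(1)\,\nu}
    \exp\Big(-\frac{m^2+E'^2}{2\nu}\Big)\,
    I_{-1/4}\Big(\frac{mE'}{\nu}\Big),\qquad
  m=Ee^{-\mu t},\quad \nu=\frac K\mu(1-e^{-2\mu t}),
  \label{eq:k}
\end{equation}
where $I$ is the modified Bessel function. This kernel is positive and
continuous for $E,E'\ge0$. As $t\to\infty$, it tends locally uniformly
to the stationary density $k_\infty(E')\propto\exp[-\kappa E'^2/(3K)]$.

\medskip\noindent\textbf{Theorem.} \emph{Assume (\ref{eq:cond}). Let
  $P_t(\x,\x')$ be the transition probability from $\x$ to $\x'$, and
  let $\pi$ be the stationary distribution. For fixed $t>0$ and
  $M_0<\infty$, as $n\to\infty$,
  \begin{align}
    P_t(\x,\x')&=\gamma n^{-5/4}\big[k_t(H(\x),H(\x'))+o(1)\big],
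      \label{eq:llt}\\
    \pi(\x')&=\gamma n^{-5/4}\big[k_\infty(H(\x'))+o(1)\big],
      \label{eq:stat}\\
    \textstyle\sum_{\z}P_t(\z,\x')&=e^{\kappa t}+o(1),
      \label{eq:flat}
  \end{align}
  uniformly for $H(\x),H(\x')\le M_0$. Moreover, for all initial
  states and all $t\ge0$,
  \begin{equation}
    \mathbb E_{\x}\,H(\x(t))^3\le C\,[1+e^{-ct}H(\x)^3],
    \label{eq:enter}
  \end{equation}
  with $C,c>0$ independent of $n$. The constants
  $\alpha_\pm,\beta,\gamma,\delta$ may also vary with $n$, provided
  that they converge to values satisfying our assumptions.}
\medskip

States with $x_1,x_2=O(n)$ have $H=O(n^{1/2})$. By (\ref{eq:enter}),
the process started there reaches the region covered by the theorem in
a time of order $\log n$.

We now prove the theorem. The main difficulty is that the noise in $v$
disappears from (\ref{eq:L}) in the limit, while the drift is divergent
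and discontinuous. Smoothing in $v$ must be extracted from the
crossings of the threshold. We first show that the energy moves slowly,
then prove a smoothing estimate, and finally identify the limit.

Below, $n$ is large, and $C,c$ denote positive constants independent of
$n$. If the rate constants vary with $n$, lattice objects are formed
with their current values and limit objects with their limits. All
estimates are uniform along such a sequence. We identify lattice
functions with step functions on the $(u,v)$ plane. Thus
$\langle f,g\rangle=\Delta\sum\bar fg$, and $\|\cdot\|$ is the $L^2$
norm.

Summation by parts gives $L^*=\hat L+\kappa$, where
\[
  \hat L=-\epsilon^{-1}(v\bn_u-\phi\bn_v)+\delta\nabla_u^2
    +\beta\gamma\delta\epsilon^2\nabla_v^2
    +\delta(u+d_u)\nabla_u+\beta(v+d_v)\nabla_v .
\]
On bounded regions of the plane, $\hat L$ generates the \emph{reversed
process}, which jumps from $\x'$ to $\x$ at the original rate from $\x$
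to $\x'$. On the boundary of $\mathbb N_0^2$, only nonnegative inflow
terms are missing from $L^*1=\kappa$. The column sums of the rate
matrix are therefore at most $\kappa$. Exhausting the state space by
finite sets gives
\begin{equation}
  \textstyle\sum_{\z}P_t(\z,\x')\le e^{\kappa t}.
  \label{eq:col}
\end{equation}

\medskip\noindent\textbf{Lemma 1.} \emph{(a) There is a function $V$
  with $H^3\le V\le C(1+H^3)$ and $LV\le C-cV$ on all of
  $\mathbb N_0^2$. (b) Fix $M,\eta>0$ and an integer $p\ge1$. Start the
  process or the reversed process at energy at most $M$. The
  probability that the energy deviates from its initial value by $\eta$
  or more during $[0,s]$ is at most $Cs^p$.}
\medskip

\emph{Proof.} Equation (\ref{eq:L}) gives
\begin{equation}
  LH=\delta a\epsilon^{-2}1_{u=0}-\delta u\phi-\beta v^2
     +\gamma\epsilon^2(\beta\delta-\phi/2+\beta\epsilon v/2).
  \label{eq:LH}
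\end{equation}
We remove the singular term with a corrector. Put $j=x_2-n$,
$q=1+\epsilon v/\delta\ge0$, and $\rho=\min(q,1/q)$. Define
$G=\epsilon|v|\rho^{|j|}$ if $uv>0$, and $G=\epsilon|v|$ otherwise. The
operator $\epsilon^{-1}v\nabla_u+\delta\nabla_u^2$ generates a walk in
$j$ with upward rate $n\delta q$ and downward rate $n\delta$. Direct
substitution, together with $l(1-\rho)\rho^{l-1}\le1$ for integers
$l\ge1$, yields
\begin{equation}
  (\epsilon^{-1}v\nabla_u+\delta\nabla_u^2)G
    =-\epsilon^{-2}v^21_{u=0},\qquad
  |\partial_vG|\le\epsilon,\quad
  |\nabla_uG|\le v^2/\delta,\quad
  |u\bn_uG|\le\epsilon|v| .
  \label{eq:G}
\end{equation}

Jumps in $u$ have rate $O(n(1+H))$ and change $H$ by $O(\epsilon^2)$.
Jumps in $v$ have rate $O(n(1+|v|))$. They change $H$ by
$O(\epsilon^3(1+|v|))$ and $v^2G$ by $O((1+v^2)/n)$. Hence
\begin{align*}
  LH^3&=\tfrac34\delta a\epsilon^{-2}v^41_{u=0}
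        -3H^2(\delta u\phi+\beta v^2)+O(1+H^{5/2}),\\
  L(v^2G)&=-\epsilon^{-2}v^41_{u=0}+O(1+H^{3/2}).
\end{align*}
Since $\delta u\phi+\beta v^2\ge cH$, the function
$V=H^3+\frac34\delta av^2G$ satisfies (a).

For (b), stop the process when the deviation first reaches $\eta$, so
that it remains in a bounded region. Let $f=(H^2-H_0^2)^2$, where $H_0$
is the initial energy. As $df/dH=O(H)$, Eqs.~(\ref{eq:LH}) and
(\ref{eq:G}) give
\[
  Lf\le C(1+\epsilon^{-2}v^21_{u=0}),\qquad
  LG=-\epsilon^{-2}v^21_{u=0}+O(1).
\]
So $L(f+CG)$ is bounded above. Since $0\le G\le C\epsilon$, Dynkin's
formula bounds the probability in (b) by $C(s+\epsilon)$. Applied to
the squared distance from the initial point, it gives the bound
$Cs/\epsilon$ instead. The smaller of the two is at most $C\sqrt s$ for
$s\le1$. The same argument works for $\hat L$ with the corrector
$G(-u,v)$, because
$\hat LH=a\epsilon^{-2}(\delta+\epsilon v)1_{u=0}+O(1)$.

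Finally, the jumps of $H$ are $O(\epsilon^2)$, so a deviation of $\eta$
requires $2p$ successive deviations of $\eta/(4p)$. The strong Markov
property gives the bound $(C\sqrt s)^{2p}$. \done

\medskip
The process is irreducible. By the Foster-Lyapunov criterion
\cite{Meyn}, part (a) implies that it does not explode, satisfies
(\ref{eq:enter}), and has a unique stationary distribution with
$\pi(H^3)\le C$.

Next, fix $M$ and kill the process when it leaves $\Omega=\{H<M\}$. Let
$Q_t$ be the killed semigroup and
$R_n(\lambda)=\int_0^\infty e^{-\lambda t}Q_t\,dt$ its resolvent. Both
act on functions on the plane by first averaging over the cells of
$\Omega$. Row sums of $Q_t$ are at most one, so (\ref{eq:col}) gives
$\|Q_t\|_{L^p\to L^p}\le e^{\kappa t/p}$. From here on,
$\operatorname{Re}\lambda=\kappa$. Let $\mathcal S$ be the $L^2$
Sobolev space of order $1/10$ on $\mathbb R^2$. It embeds in
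$L^{20/9}$, and its bounded subsets with a common bounded support are
precompact in $L^2$.

The following estimate is the core of the proof. Transfer of regularity
between variables is familiar from hypoelliptic equations
\cite{Hormander,Bouchut}. Here it is produced by the jump of $\phi$.

\medskip\noindent\textbf{Lemma 2.}
\emph{$\|R_n(\lambda)g\|_{\mathcal S}\le C\|g\|$, uniformly in $n$ and
  $\operatorname{Im}\lambda$.}
\medskip

\emph{Proof.} We may take $g$ to be a lattice function supported in
$\Omega$, with $\|g\|\le1$. Write $\lambda=\kappa+i\omega/\epsilon$ and
$r=R_n(\lambda)g$. On the whole lattice,
\begin{equation}
  (\lambda-L)r=g-S,\qquad S=1_{\Omega^c}Lr .
  \label{eq:res}
\end{equation}

(i) We begin with elementary bounds. Let $\mathcal E(f)$ be the sum
over reactions of the rate times the squared modulus of the jump of
$f$. Then
\begin{equation}
  2\operatorname{Re}(\bar fLf)=L|f|^2-\mathcal E(f).
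  \label{eq:carre}
\end{equation}
For $f$ supported in a fixed bounded region,
$\langle1,\mathcal E(f)\rangle$ is comparable to
$\|\nabla_uf\|^2+\epsilon^2\|\nabla_vf\|^2$. Using $L^*1=\kappa$, we
get
$\kappa\|r\|^2+\langle1,\mathcal E(r)\rangle
=2\operatorname{Re}\langle r,g\rangle$. Therefore
\begin{equation}
  \|r\|+\|\nabla_ur\|+\epsilon\|\nabla_vr\|+\|r\|_*\le C,
  \qquad\text{where}\quad
  \|f\|_*^2\equiv d_v\sum_v\max_u|f|^2\le2\|f\|\,\|\nabla_uf\| .
  \label{eq:basic}
\end{equation}
The last inequality follows by telescoping $|f|^2$ in $u$.

(ii) To control $S$, put $J(v)^2=d_u\sum_u|\nabla_ur(u,v)|^2$, so that
$d_v\sum_vJ^2\le C$. The energy grows with $|u|$ at slope at least
$\min a_\pm$, and $r$ vanishes outside $\Omega$. The Cauchy-Schwarz
inequality thus gives
\begin{equation}
  |r(u,v)|\le C(\eta+\epsilon^2)^{1/2}J(v)
  \qquad\text{if }H(u,v)\ge M-\eta .
  \label{eq:edge}
\end{equation}
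The function $S$ is supported on the set $B$ of outer neighbors of
$\Omega$. There $|H-M|\le C\epsilon^2$, so $B$ has at most $C$ sites
for each $v$. By (\ref{eq:edge}),
$|S|\le C\epsilon^{-3}[J(v-d_v)+J(v)+J(v+d_v)]$. Consequently, for
every $f$,
\begin{equation}
  \epsilon|\langle f,S\rangle|\le C\|f1_B\|_* .
  \label{eq:S}
\end{equation}

(iii) We now show that $r$ is regular along the threshold. With
$\nabla_v^c=(\nabla_v+\bn_v)/2$, Eq.~(\ref{eq:res}) reads
\[
  (i\omega+\phi\nabla_v^c)r=\epsilon\delta\nabla_u^2r
   +\gamma\epsilon^3(\beta\delta-\phi/2)\nabla_v^2r-\epsilon S+g',
\]
where
$g'=v\nabla_ur+\epsilon(g-\kappa r-\delta u\bn_ur-\beta v\bn_vr)$
satisfies $\|g'\|\le C$. Let $\tilde r(u,\xi)$, $|\xi|\le\pi/d_v$, be
the unitary Fourier transform in $v$, and put
$\hat\xi=\sin(\xi d_v)/d_v$. Define $f$ by
$\tilde f=i\operatorname{sgn}(\omega+\phi\hat\xi)\,\tilde r$.

The multiplier is independent of $u$ on each side of the threshold.
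Hence $\|f\|+\epsilon\|\nabla_vf\|+\|f\|_*\le C$, and
\[
  \|\nabla_uf\|\le\|\nabla_ur\|+2d_u^{-1/2}\|r\|_*\le C/\epsilon .
\]
Pair the equation with $f$, sum the second differences by parts, and
use (\ref{eq:basic}) and (\ref{eq:S}). The result is
\[
  d_u\sum_u\int|\omega+\phi(u)\hat\xi|\,|\tilde r(u,\xi)|^2\,d\xi
  \le C .
\]
Whatever the value of $\omega$, the weight is at least $a|\hat\xi|/2$
on one of the half-lines $u\ge0$ and $u<0$. Call this half-line
$U(\xi)$. Since $|\xi|\le C(|\hat\xi|+d_v\xi^2)$ and
$d_v\|\xi\tilde r\|^2\le C\epsilon^3\|\nabla_vr\|^2\le C$, we obtain
\[
  \int|\xi|\;d_u\!\!\sum_{u\in U(\xi)}\!|\tilde r|^2\,d\xi\le C .
\]
At the endpoint of $U(\xi)$, telescoping gives
\[
  |\xi|^{1/2}|\tilde r|^2\le
  |\xi|\,d_u\!\!\sum_{u\in U(\xi)}\!|\tilde r|^2
  +d_u\sum_u|\nabla_u\tilde r|^2 .
\]
Up to a constant, the same bound holds at the adjacent site across the
threshold, because $|\xi|^{1/2}d_u\le C$. Thus
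$\int|\xi|^{1/2}|\tilde r|^2d\xi\le C$ for both $u=0$ and $u=-d_u$.

For a multiple $\ell\in(0,1]$ of $d_v$, set $r^\ell(u,v)=r(u,v+\ell)$
and $w=r^\ell-r$. As $|e^{i\xi\ell}-1|^2\le C|\xi\ell|^{1/2}$, we have
shown that
\begin{equation}
  d_v\sum_v\big(|w(0,v)|^2+|w(-d_u,v)|^2\big)\le C\ell^{1/2}.
  \label{eq:trace}
\end{equation}

(iv) The flow carries this regularity away from the threshold. Shifting
(\ref{eq:res}) gives
\[
  \epsilon(\lambda-L)w=\epsilon(g^\ell-g)
   +\ell(\nabla_u-\epsilon\beta\bn_v)r^\ell-\epsilon(S^\ell-S).
\]
We pair this equation with $\chi w$, where $\chi=v\phi(u)$. The first
two terms on the right contribute $O(\epsilon+\ell)$. On $B$ and on its
translate, one of $r$ and $r^\ell$ vanishes, and the other is bounded
by (\ref{eq:edge}) with $\eta=C\ell$. By (\ref{eq:S}), the last term
contributes $O(\epsilon+\ell^{1/2})$. Taking real parts and using
(\ref{eq:carre}) and (\ref{eq:basic}), we find
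\[
  \epsilon\langle\chi,L|w|^2\rangle=O(\epsilon+\ell^{1/2}).
\]
On the other hand, summation by parts in (\ref{eq:L}) gives
\[
  \epsilon\langle\chi,L|w|^2\rangle=\langle\phi^2,|w|^2\rangle
   -a\,d_v\sum_v\big[v^2|w|^2+\epsilon\delta v\bn_u|w|^2\big]_{u=0}
   +O(\epsilon).
\]
Here we used that $\nabla_v^2\chi=0$ and that $u\phi$ is Lipschitz.

Now $d_v\sum_v|\bn_uw(0,v)|^2\le\|\nabla_uw\|^2/d_u\le C/\epsilon^2$.
Together with (\ref{eq:trace}), this bounds the term at $u=0$ by
$C\ell^{1/4}$. Hence $\|w\|^2\le C(\epsilon+\ell^{1/4})$. When
$\epsilon>\ell^{1/4}$, we use instead
$\|w\|^2\le\ell^2\|\nabla_vr\|^2\le C\ell^{3/2}$. In either case,
$\|w\|^2\le C\ell^{1/4}$.

For a shift $\ell<d_v$ of a step function, $\|w\|^2$ is $\ell/d_v$
times its value at $d_v$. The bound therefore extends to all real
shifts. Shifts in $u$ are controlled in the same way by
$\|\nabla_ur\|\le C$. So $\|r(\cdot+z)-r\|^2\le C\min(1,|z|^{1/4})$ for
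$z\in\mathbb R^2$. Integrating against $|z|^{-2-1/5}dz$ bounds the norm
in $\mathcal S$. \done

\medskip
To identify the limit, regard $L^2((0,M),T\,dE)$ as the subspace of
$L^2(\mathbb R^2)$ formed by functions of $H$ which vanish for
$H\ge M$. Let $\Pi$ be the orthogonal projection onto it. Let $A_M$ be
$A$ with killing at $M$, and put $R(\lambda)=(\lambda-A_M)^{-1}\Pi$ and
$\bar Q_t=e^{tA_M}\Pi$. We use the following standard facts about this
one-dimensional diffusion \cite{Borodin,Ito}.

First, $A_M$ is self-adjoint and nonpositive for the equivalent weight
$k_\infty T$, and has compact resolvent. In particular,
$\|R(\lambda)\|\le C/|\lambda|$. Second, $F=R(\lambda)g$ is the unique
function with $F'\in L^2(T\,dE)$ and $F(M)=0$ such that
\begin{equation}
  \int_0^M(\lambda\psi F+K\psi'F'+\mu E\psi F')\,T\,dE
  =\int_0^M\psi\,(\Pi g)\,T\,dE
  \label{eq:weak}
\end{equation}
for all smooth real $\psi$ on $[0,M]$ vanishing near $M$. Third,
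$\bar Q_t$ has a kernel $k_t^M(H,H')\le k_t(H,H')$. It is jointly
continuous for $t>0$ and energies in $[0,M)$, and it tends to $k_t$
locally uniformly as $M\to\infty$.

\medskip\noindent\textbf{Lemma 3.}
\emph{$\eta_n\equiv\sup_{\operatorname{Re}\lambda=\kappa}
  \|R_n(\lambda)-R(\lambda)\|\to0$.}
\medskip

\emph{Proof.} Take arbitrary sequences
$\lambda_n=\kappa+i\omega_n/\epsilon$ and $\|g_n\|\le1$, and set
$r_n=R_n(\lambda_n)g_n$. By Lemma 2 and (\ref{eq:basic}), every
subsequence has a further one along which $r_n\to r$ in $L^2$, while
$\nabla_ur_n\to\partial_ur$ and $g_n\to g$ weakly. We may also assume
that $\lambda_n\to\lambda$ and $\omega_n\to\omega$, allowing infinite
limits. Set $R(\infty)=0$. Then $R(\lambda_n)g_n\to R(\lambda)g$ in
norm, so it suffices to prove $r=R(\lambda)g$.

Multiply (\ref{eq:res}) by $\epsilon$ and test it with smooth functions
supported in $\{H<M\}$. If $\omega$ is infinite, this gives $r=0$.
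Otherwise, $(v\partial_u-\phi\partial_v)r=i\omega r$ in the sense of
distributions. Integrating in the coordinates $(E,v)$, we obtain
\[
  r=F_\pm(H)\,e^{\mp i\omega v/a_\pm}\qquad\text{for }\pm u>0 .
\]
Since $\partial_ur\in L^2(\mathbb R^2)$, the function $r$ is continuous
in $u$ for almost every $v$. Thus $F_\pm$ are continuous on $(0,M]$ and
vanish at $M$, and the two expressions agree at $u=0$. Matching them at
both points $v=\pm\sqrt{2E}$ gives
\[
  F_+=F_-e^{i\omega T(E)/2}=F_-e^{-i\omega T(E)/2}.
\]
If $\omega\ne0$, then $e^{i\omega T(E)}\ne1$ for almost every $E$, and
again $r=0$. This absence of oscillating eigenfunctions is the
mechanism of enhanced relaxation identified in Ref.~\cite{CKRZ}. In the
cases treated so far $\lambda=\infty$, so $r=R(\lambda)g$.

If $\omega=0$, then $r=F(H)$ with $F(M)=0$, and $F'\in L^2(T\,dE)$ by
(\ref{eq:orbit}). Test (\ref{eq:res}) with $f=\psi(H)$. We have
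\[
  \langle f,Lr_n\rangle
  =\epsilon^{-1}\langle\phi\bn_vf-v\bn_uf,r_n\rangle
   -\delta\langle\nabla_uf,\nabla_ur_n\rangle
   +\langle\delta\nabla_u(uf)+\beta\nabla_v(vf),r_n\rangle
   +O(\epsilon^2).
\]
Taylor expansion gives $|\phi\bn_vf-v\bn_uf|\le C(\epsilon^2+1_{u=0})$.
The first term is therefore at most $C\epsilon(\|r_n\|+\|r_n\|_*)$. By
(\ref{eq:orbit}), the others converge to
\[
  \int\big[-K\psi'F'+(\kappa\psi+\mu E\psi')F\big]T\,dE
  =-\int(K\psi'F'+\mu E\psi F')\,T\,dE ,
\]
where we used $\mu(ET)'=\kappa T$. For finite $\lambda$, this proves
(\ref{eq:weak}). For $\lambda=\infty$, division by $\lambda_n$ gives
$\int\psi FT\,dE=0$ for all $\psi$, so $r=0$. \done

\medskip
We next convert these resolvent estimates into statements about single
transition probabilities. The tools are Plancherel's theorem, used as
in the theory of norm continuous semigroups \cite{You}, and Coulhon's
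extrapolation argument \cite{Coulhon}.

\medskip\noindent\textbf{Lemma 4.} \emph{For all states and all $t>0$,
  $Q_t(\x,\x')\le C\Delta\max(1,t^{-30})$. For fixed $t>0$ and $M_0<M$,
  $Q_t(\x,\x')/\Delta-k_t^M(H(\x),H(\x'))\to0$ uniformly for
  $H(\x),H(\x')\le M_0$.}
\medskip

\emph{Proof.} Plancherel's theorem and $\|Q_t\|\le e^{\kappa t/2}$ give
\begin{equation}
  \int\big(\|R_n(\lambda)f\|^2+\|R_n(\lambda)^*f\|^2\big)\,|d\lambda|
  \le C\|f\|^2 .
  \label{eq:planch}
\end{equation}
The Laplace transform of $tQ_t$ is $R_n^2$. Lemma 2 and
(\ref{eq:planch}) thus imply
\[
  \int_0^\infty e^{-2\kappa t}t^2\|Q_tf\|_{\mathcal S}^2\,dt
  \le C\|f\|^2 .
\]
For $s\le t\le1$, we have $\|Q_tf\|_{20/9}\le C\|Q_sf\|_{20/9}$. The
Sobolev embedding therefore gives $\|Q_tf\|_{20/9}\le Ct^{-3/2}\|f\|$.

Now let $\|f\|_1=1$ and $t\le1$. By H\"older's inequality and duality,
\[
  \|Q_tf\|\le C\big(t^{-3/2}\|Q_{t/2}f\|\big)^{10/11},\qquad
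  \|Q_t^*f\|\le Ct^{-3/2}\|Q_{t/2}^*f\|^{9/10}.
\]
The finite number $Z=\sup_{t\le1}t^{15}\|Q_tf\|$ then satisfies
$Z\le CZ^{10/11}$. Its analogue for $Q_t^*$ satisfies $Z\le CZ^{9/10}$.
Hence
\begin{equation}
  \|Q_t\|_{L^1\to L^2}+\|Q_t^*\|_{L^1\to L^2}\le Ct^{-15}
  \qquad(t\le1).
  \label{eq:ultra}
\end{equation}
Composing the two bounds proves the first claim for $t\le1$. For larger
$t$, use that $\max_{\x}Q_t(\x,\x')$ is nonincreasing.

The Laplace transform of $t^2(Q_t-\bar Q_t)/2$ is
\[
  R_n^3-R^3=R_n(R_n-R)R_n+R_nR(R_n-R)+(R_n-R)R^2 .
\]
By (\ref{eq:planch}) and $\|R\|\le C/|\lambda|$, its matrix elements
between unit vectors have absolute integral at most $C\eta_n$ along
$\operatorname{Re}\lambda=\kappa$. Laplace inversion yields
$\|Q_t-\bar Q_t\|\le C\eta_ne^{\kappa t}/t^2\to0$.

Fix a small $s>0$. Put $f=Q_s(\x,\cdot)/\Delta$ and
$g=Q_s(\cdot,\x')/\Delta$, which are bounded in $L^2$ by
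(\ref{eq:ultra}). Then
\[
  Q_t(\x,\x')/\Delta=\langle f,Q_{t-2s}\,g\rangle
  =\iint f(z)\,k^M_{t-2s}(H(z),H(z'))\,g(z')\,dz\,dz'+o(1).
\]
Here $f$ is the density of the killed process started at $\x$, and
$e^{-\kappa s}g$ is that of the killed reversed process started at
$\x'$. For small $\eta$, Lemma 1(b) shows that each puts mass at least
$1-C_\eta s$ within $\eta$ of its initial energy. Let $n\to\infty$,
then $s\to0$, and then $\eta\to0$. The second claim follows from the
continuity and boundedness of $k^M$. \done

\medskip
\emph{Proof of the theorem.} It remains to remove the killing. Fix
$\x'$ with $H(\x')\le M_0$. We claim that
\begin{equation}
  b\equiv\sup\{e^{-s}P_s(\z,\x'):\ s\ge0,\ H(\z)\ge M_0+1\}
  \le C\Delta .
  \label{eq:b}
\end{equation}
To see this, take $M=M_0+3$ and a state $\z$ in the shell
$M_0+1\le H<M_0+2$. At time $s/2$, the energy of a path from $\z$ to
$\x'$ differs by at least $1/2$ from that of one of its endpoints.
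Apply Lemma 1(b) with $p=30$ to that half of the path, reversed if
necessary, and Lemma 4 to the other half. This gives
$Q_s(\z,\x')\le C\Delta$ for $s\le1$. For $s>1$, Lemma 4 gives the same
bound directly.

If $\tau_M$ is the exit time from $\Omega$, the strong Markov property
now implies
\[
  e^{-s}P_s(\z,\x')\le C\Delta+b\,\mathbb E_{\z}e^{-\tau_M}
  \le C\Delta+(1-c)\,b ,
\]
where the last step uses Lemma 1(b). Paths from higher energies must
visit the shell before they reach $\x'$. So the supremum defining $b$
may be restricted to the shell. Since $b\le1$, this proves
(\ref{eq:b}).

Let $M>M_0+1$ now be arbitrary and $H(\x)\le M_0$. By (\ref{eq:b}) and
Lemma 1(a),
\[
  0\le P_t(\x,\x')-Q_t(\x,\x')
  \le Ce^t\Delta\,\mathbb P_{\x}(\tau_M\le t)
  \le Ce^t\Delta\,(1+t)/M^3,
\]
with $C$ independent of $M$. Letting $n\to\infty$ and then $M\to\infty$
proves (\ref{eq:llt}).

By (\ref{eq:llt}) and (\ref{eq:b}), $\sup_{\z}P_t(\z,\x')\le C\Delta$
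at $t=1$, and hence for all $t\ge1$. In the identity
$\pi(\x')=\sum_{\z}\pi(\z)P_t(\z,\x')$, states with $H(\z)>M$ therefore
contribute at most $C\Delta/M^3$. Apply (\ref{eq:llt}) to the other
states, and let $n$, $t$, and $M$ tend to infinity in this order. This
proves (\ref{eq:stat}).

Finally, the kernel (\ref{eq:k}) is symmetric in $m$ and $E'$, and
$T(E)\,dE=e^{\kappa t}T(m)\,dm$. Hence
$\int k_t(E,E')T(E)\,dE=e^{\kappa t}$. Summing (\ref{eq:llt}) over a
large bounded region gives the lower bound in (\ref{eq:flat}). The
upper bound is (\ref{eq:col}). \done

\medskip
We can now answer our question. As in Ref.~\cite{RO}, take a flat prior
$p_0\equiv1$ for the initial state. Let $D=\{\y_i\}_{i=1}^N$ be
observations at fixed times $0<t_1<\dots<t_N$, with independent
Gaussian errors of fixed variance. Write $\theta$ for the parameters
and $E_i=H(\y_i)$, which depends on $\theta$. Uniformly over data with
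bounded energies $E_i$,
\begin{equation}
  p(D|\theta)=[1+o(1)]\;c(D)\,e^{(\beta+\delta)t_1}
  \prod_{i=1}^{N-1}\gamma n^{-5/4}\,k_{t_{i+1}-t_i}(E_i,E_{i+1}).
  \label{eq:lik}
\end{equation}
The factor $c(D)=\prod_i\sum_{\x}p(\y_i|\x)$ does not depend on
$\theta$. To prove (\ref{eq:lik}), sum over the true states at the
observation times. States farther than $n^{1/4}$ from their observation
contribute $O(e^{-c\sqrt n})$. The others have energy $E_i+o(1)$, so
(\ref{eq:llt}) and (\ref{eq:flat}) apply to them. No differential
equation has to be solved to evaluate (\ref{eq:lik}).

The same argument gives the posterior of the state. For fixed
$t\in(t_i,t_{i+1})$ and bounded $H(\x)$,
\[
  p_t(\x|D)\sim\gamma n^{-5/4}\,
  \frac{k_{t-t_i}(E_i,H(\x))\,k_{t_{i+1}-t}(H(\x),E_{i+1})}
       {k_{t_{i+1}-t_i}(E_i,E_{i+1})}.
\]
Between observations, the data thus constrain the energy, but
asymptotically say nothing about the position along the orbit.

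No choice of center, covariance, and normalization makes a Gaussian
ansatz for the backward solution $P_t(\cdot,\x')$ asymptotically exact
in relative $\ell^1$ error. Indeed, if $H(\x')\to E'$, then
(\ref{eq:llt}), (\ref{eq:flat}), and Scheff\'e's lemma show that
$P_t(\cdot,\x')/\Delta\to k_t(H,E')$ in $L^1$. If Gaussians had the
same limit, their logarithms would converge almost everywhere along a
subsequence. Then $\log k_t(H,E')$ would be a quadratic polynomial in
$(u,v)$. But a quadratic polynomial which is constant on both arcs of
an orbit is constant everywhere, contradicting integrability.

The stationary variances follow from (\ref{eq:stat}), since
$\pi(H^3)\le C$ provides uniform integrability. Put
$g_0=\Gamma(5/4)/\Gamma(3/4)\approx0.740$. The limiting energy has mean
$g_0\sqrt{3K/\kappa}$ and second moment $9K/(4\kappa)$. On an orbit,
$u\phi$ has mean $2E/3$ and second moment $8E^2/15$, and it is
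independent of the sign of $u$. This gives
\begin{equation}
  \operatorname{Var}x_1\sim
    \frac{2g_0}{\gamma^2}\sqrt{\frac K{3\kappa}}\;n^{3/2},\qquad
  \frac{\operatorname{Var}x_2}{n}\to\frac\delta{\beta+\delta}
    \Big[\frac65+\Big(\frac65-\frac43g_0^2\Big)
         \frac{(a_+-a_-)^2}{a_+a_-}\Big].
  \label{eq:var}
\end{equation}
General inequalities show that in networks of this kind, the Fano
factors cannot all be smaller than one \cite{Ripsman,Anderson}. Here
the mRNA Fano factor diverges like $\sqrt n$.

For comparison, consider a smooth transcription rate with slope
$-\Lambda\le0$ at a fixed point $x_2=n$. The Lyapunov equation of the
Gaussian approximation gives the protein Fano factor
\begin{equation}
  1+\frac{\beta\gamma(\delta-\Lambda)}
         {\kappa(\beta\delta+\gamma\Lambda)},
  \label{eq:lna}
\end{equation}
which tends to $\delta/(\beta+\delta)$ as $\Lambda\to\infty$. The value
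(\ref{eq:var}) for a true step is larger by a factor of at least $6/5$,
with equality exactly when $a_+=a_-$. So the limits of large size and
steep repression do not commute.

We turn to parameter estimation, and assume from now on that the
process is stationary. By (\ref{eq:llt}), (\ref{eq:stat}), and
Scheff\'e's lemma, the joint step density of the scaled states at
$t_1,\dots,t_N$ converges in $L^1$ to
\begin{equation}
  k_\infty(H_1)\prod_{i=1}^{N-1}k_{t_{i+1}-t_i}(H_i,H_{i+1}),
  \qquad H_i=H(u_i,v_i).
  \label{eq:joint}
\end{equation}
A single protein count estimates the threshold with error
$O_P(n^{1/2})$. The ratio of the two counts estimates $\delta/\gamma$,
the ratio of their means, with error $O_P(n^{-1/4})$. For smooth
feedback, the latter error would be $O_P(n^{-1/2})$.

Neither rate can be improved for fixed $N$. Replace $n$ by
$n+\lfloor\sqrt n\rfloor$, or $\gamma$ by $\gamma(1+n^{-1/4})$. Up to
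$o(1)$, this translates $u$ by $-1$, or $v$ by $\delta$. By the
theorem, the likelihood ratio of the sampled states is then bounded
above and below on bounded regions of the plane, and both laws are
tight. The two models are therefore mutually contiguous, even without
measurement noise. No estimator can have an error of smaller order
under both.

The slow motion of the energy also has a useful consequence. Suppose
that $n$ is known and $t_i=i/N$, and let $n\to\infty$ before
$N\to\infty$. Then linear regression recovers $a_\pm/\gamma^2$ with
error $O_P(1/N)$, although the observation window is fixed.

To see this, let $z_i$ be $n^{-3/4}$ times the difference between the
$i$th and the first mRNA count. Put $\zeta_i=(z_i,u_i^+,u_i^-)^\top$,
where $u^\pm=\max(\pm u,0)$, and write $d$ for increments in $i$. In
the limit $n\to\infty$,
\[
  -d(z_i^2/2)=(v_1/\gamma,\ a_+/\gamma^2,\ a_-/\gamma^2)\,d\zeta_i
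              -dH_i/\gamma^2 .
\]
The least squares error is thus
$-\gamma^{-2}(\sum d\zeta_i\,d\zeta_i^\top)^{-1}\sum d\zeta_i\,dH_i$.

By (\ref{eq:joint}), given the path $E(t)$ of the limiting diffusion,
the vectors $(v_i/\gamma,u_i^+,u_i^-)$ are independent and bounded.
Their means are linear in $H_i$. Their covariances $\Sigma(H_i)$ are
positive definite for $H_i>0$, because $1,v,u^+,u^-$ are linearly
independent on an orbit. By Chebyshev's inequality,
$N^{-1}\sum d\zeta_i\,d\zeta_i^\top$ converges in probability to the
invertible matrix $2\int_0^1\Sigma(E(t))\,dt$. The conditional mean and
variance of $\sum d\zeta_i\,dH_i$ are at most
$C(1+\max E^2)\sum(dH_i)^2=O_P(1)$. This proves the rate $1/N$. When
$\alpha_+/\alpha_-$ is known, as in Ref.~\cite{RO}, the numbers
$a_\pm/\gamma^2$ and $\delta/\gamma$ determine all ratios of the rate
constants.

So far, both species have been measured. Suppose now that the mRNA is
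hidden, and replace $(\alpha_\pm,\gamma)$ by $(\alpha_\pm/s,s\gamma)$
for any fixed $s>0$. This leaves $a_\pm$, $K$, $\kappa$, and the
lattice in $u$ unchanged. Integrating (\ref{eq:joint}) over the $v_i$
shows that, for fixed observation times, the total variation distance
between the two laws of the protein data tends to zero. Asymptotically,
no test distinguishes them better than guessing, although their
translation rates and mean mRNA numbers differ by the factor $s$. For
smooth feedback, the same replacement keeps $\gamma\Lambda$ fixed and
changes the protein variance (\ref{eq:lna}). The sharp threshold
removes this trace of translational bursts.

Our results are asymptotic and come without a rate of convergence. They
do not contradict the simulations of Ref.~\cite{RO}, in which the
threshold is $20$ and only a few mRNA molecules are present. They show
that the accuracy of the Gaussian approximation in the stationary
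regime of this network cannot be explained by large system size. It
would be useful to extend (\ref{eq:lik}) to time lags which shrink with
$n$, where the position along the orbit should become informative, and
to smooth feedback whose steepness grows like $\sqrt n$.

\end{document}
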